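# Rounds versus Collateral in Credible, Dropout-Tolerant Auctions via Public Broadcast

Claude

*Autonomous unpublished manuscript*

## Abstract

Chitra, Ferreira and Kulkarni gave a credible, strategyproof, optimal two-round auction over a broadcast channel for i.i.d. $\alpha$-strongly regular values. For $\alpha<1$ its collateral grows polynomially with the number of buyers, and they leave minimizing it open. We study this question for *dropout-tolerant* auctions, which, like theirs, still run the second-price auction when some participants fall silent.

Let $0<\alpha\le 1/2$, let $m$ be the number of participants, and measure collateral in reserve prices. For Pareto values and large $m$, every credible, dropout-tolerant $T$-round auction needs collateral $m^{16^{-T}-\alpha}$. This bound allows arbitrary cryptography other than timed primitives and trusted outside parties. Conversely, with idealized commitments, conditional oblivious transfer and zero-knowledge proofs, collateral $O_{\alpha,T}(1+m^{(2/3)^{T-4}-\alpha})$ suffices for every $T\ge5$. In this model, $\Theta(\log(1/\alpha))$ rounds are therefore necessary and sufficient for collateral that does not grow with the market.

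## 1 Introduction

An auctioneer who runs a sealed-bid auction online can enter false bids. Commitments force her to choose them blindly, but she can still withdraw a false bid that turns out too high. The standard remedy is collateral, which a participant loses by dropping out. Every honest buyer must post this collateral and loses it if his connection fails, so it should be small.

Chitra, Ferreira and Kulkarni [6] proved that the deferred revelation auction (DRA) with public broadcast is credible for $n$ buyers with $\alpha$-strongly regular values, $0<\alpha<1$, when the collateral is
$$r(D)\left(\frac n\alpha\right)^{\frac{1-\alpha}{\alpha}}\left(\frac1{1-\alpha}\right)^{\frac1\alpha}.$$
Here $r(D)$ is the reserve price. Some growth with $n$ looks unavoidable. Under heavy tails the gap between the two highest values grows polynomially with $n$, and in DRA a single deposit buys a chance to capture it.

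We show that a few more rounds remove this growth, and we determine how many up to a constant factor. The broadcast channel lets buyers hold shares of one another's bids, so that withdrawing one false bid costs the auctioneer many deposits.

Our results concern one item and i.i.d. $\alpha$-strongly regular values with $0<\alpha\le1/2$. We write $m$ for the number of participants, real or false. All auctions are *dropout-tolerant*: when participants fall silent, the outcome is still that of the second-price auction with reserve on a set of bids that includes everyone who stayed.

- **Theorem 4.7.** With idealized commitments, conditional oblivious transfer and zero-knowledge proofs, for every $T\ge5$ there is a credible, strategyproof, optimal $T$-round auction with collateral $c(\alpha,T)\,r(D)\,m^{\max\{0,(2/3)^{T-4}-\alpha\}}$. Forfeited collateral is burned.
- **Theorem 5.3.** For Pareto values and $m\ge200^{16^T}$, every credible $T$-round auction without timed cryptography or trusted outside parties needs collateral above $r(D)\,m^{16^{-T}-\alpha}$.
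- **Theorem 6.1.** Under the same assumptions, two-round auctions need collateral at least $r(D)\,m^{1-\alpha}/25$, for every $m\ge2$.

Let $T^*(\alpha)$ be the fewest rounds in which, in the idealized model, collateral $O_\alpha(r(D))$ suffices for all $m$ and all $\alpha$-strongly regular $D$. The first two theorems give
$$\log_{16}(1/\alpha)\ \le\ T^*(\alpha)\ \le\ 4+\lceil\log_{3/2}(1/\alpha)\rceil .$$

### 1.1 Related Work

Akbarpour and Li [2] introduced credibility. Ferreira and Weinberg [11] introduced DRA and showed that one reserve price of collateral suffices when $\alpha\ge1$. The ascending auction of Essaidi, Ferreira and Weinberg [10] handles all distributions, but its number of rounds is bounded only in expectation.

Apart from [6], the closest work is that of Ganesh and Zhang [12]. They extend the collateral bounds of [6, 11] to matroids, and show that DRA can fail for monotone hazard rate values when the collateral is below the reserve. Their lower bounds concern DRA, whereas ours cover all dropout-tolerant protocols in our model.

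Several of our tools come from secure computation. The lower bound follows the pattern of Cleve's argument for coin flipping [7], in which an attacker computes what would happen if the others aborted and then decides whether to abort. Releasing a secret under decreasing thresholds, so that many parties must abort to break fairness, is due to Hirt, Lucas and Maurer [14]. We also use Shamir's secret sharing [16], Chaum's cancelling pads [5], and conditional oblivious transfer [9, 1]. Bentov and Kumaresan [4] study penalties for aborting. Timed commitments [17] and outside committees [3] address bid withdrawal under assumptions that we do not make.

### 1.2 Technical overview

Suppose every bid is secret-shared so that it can be recovered whenever fewer than $s$ shares are missing. Withdrawing a bid then costs $s$ deposits. However, the auctioneer holds all shares but those of the $n$ real buyers, so she can read every bid if $s>n$. We would like $s$ to be close to $n$, and only she knows $n$.

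We let the bids themselves certify the size of the market. A market of $N$ real buyers almost certainly has bids in each of several narrow windows of increasing height. In stage $t$, bids in window $t$ are shared with a parameter $s_t$, but the shares are meaningful only if all lower windows are occupied. To read stage $t$ in a small market, the auctioneer must put false bids in window $t-1$. These bids are likely to beat every real buyer, and removing them costs $s_{t-1}$ deposits. Since the windows are narrow, what she reads is worth only about $s_ts_{t+1}/N$. The constraint $s_ts_{t+1}/N\ll s_{t-1}$ permits $s_t=N^{1-(2/3)^t}$.

For the lower bound, the auctioneer imitates a large market by drawing her false bids from the prior. If dropping out after round $t$ often fails to cancel a winning bid, she can learn about a real bid during round $t$. Credibility then requires that dropping out after round $t-1$ also fails fairly often. Each step weakens the parameters by a fixed power. Unless the collateral is large, we conclude that a participant who never spoke can win.

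### 1.3 Paper organization

Section 2 gives the model. Section 3 defines our auction, and Section 4 proves it credible. Sections 5 and 6 contain the lower bounds, and Section 7 lists open questions. Appendix A proves the distributional estimates.

## 2 Preliminaries

One item is sold to $n\ge1$ real buyers with quasilinear utilities. Their values $v_i$ are i.i.d. from a distribution $D$ with a positive density on an interval of $\mathbb R^+$. The auctioneer may add false buyers, for a total of $m$ participants. Only she knows which participants are real. As in [11, 12], the collateral $f$ may depend on $D$ and on the observed number $m$.

**Communication model.** An auction has $T$ synchronous rounds of broadcast. Each message is computed from the sender's bid, his coins, and what he has received. The outcome is computed from the public transcript. The auctioneer cannot alter or censor messages, but in each round she sees the real buyers' messages before sending her own.

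Any cryptography is allowed, with two restrictions. No outside party holds secrets or sends messages. Also, the auctioneer has time within a round to simulate the rest of the protocol, which excludes timed primitives.

**Dropouts.** A participant who is silent in round 1 has not joined and pays nothing. One who falls silent later has *dropped out*. He is ignored from then on and forfeits $f$. All other collateral is refunded.

**Definition 2.1 (Dropout tolerance).** An auction is *dropout-tolerant* if the following holds for all bids, all $0\le t\le T$, and all sets $W$ of participants. Suppose the members of $W$ speak only in the first $t$ rounds and everyone otherwise follows the protocol. Then, with probability one, the outcome is that of the second-price auction with reserve $r(D)$ on the bids of some set $C$ of *counted* participants. The set $C$ contains everyone who spoke in all rounds and nobody who never spoke.

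DRA is the special case in which no dropout is counted. In general, $C$ may depend arbitrarily on bids and coins. Some condition of this kind is needed for a lower bound. An auction that is cancelled after any dropout needs no collateral, but any participant can sabotage it (compare [11, §3]). Our lower bounds do not cover auctions that cancel or change format after a dropout.

**Definition 2.2 (Credibility).** In a *safe deviation*, the auctioneer controls the false buyers and then implements the outcome that the transcript prescribes. Her revenue $R$ is the payment of a real winner, if there is one, minus the collateral that her false buyers forfeit. The auction is *credible* if, whichever $n$ participants are real, every safe deviation has $\mathbb E[R]\le\mathrm{Rev}(D^n)$, the optimal revenue from $n$ buyers.

An auction is *strategyproof* if bidding one's value and following the protocol is an ex-post Nash equilibrium.

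### 2.1 Virtual values

Let $S(v)$ be the probability that a value exceeds $v$, and let $\varphi(v)=v+S(v)/S'(v)$. The distribution is *$\alpha$-strongly regular* if $\varphi(v')-\varphi(v)\ge\alpha(v'-v)$ for $v'\ge v$. The reserve $r(D)$ is the infimum of the values in the support with $\varphi\ge0$.

Throughout, $0<\alpha\le1/2$, and we choose units so that $r(D)=1$. Thus $\varphi(v)\ge\alpha(v-1)$ for $v>1$. We write $X$ for the highest real value and $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

**Theorem 2.3 (Myerson [15]).** *For $\alpha$-strongly regular $D$ and $p\ge1$, we have $\mathbb E[\varphi(v);v>p]=pS(p)$. The second-price auction with reserve $p$ earns $\mathbb E[\varphi(X);X>p]$, and for $p=1$ it is optimal.*

For $x\ge1$, let $V(x)=\min\{v\ge1:S(v)\le1/x\}$. This is the typical highest value among $x$ buyers.

**Lemma 2.4.** *Let $D$ be $\alpha$-strongly regular.*

1. *$S(V(x))=1/x$ for $x\ge\alpha^{-2}$.*
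2. *$V(y)\le2(y/x)^{1-\alpha}V(x)$ for $y\ge x\ge1$. In particular, $V(y)\le2y^{1-\alpha}$.*
3. *$\mathbb E[v;v>V(x)]\le(2/\alpha)V(x)/x$.*
4. *$\mathbb E[X;A]\le(2/\alpha)V(n)\Pr[A]^\alpha$ for every event $A$, and $\mathrm{Rev}(D^n)\ge\alpha^2V(n)$.*

The proof is in Appendix A.

## 3 Escrowed Revelation Auction (ERA)

We use three primitives. As [12] does for commitments, we treat them as ideal and ignore events of negligible probability, such as a random string opening a commitment.

**Commitments** are hiding, binding and non-malleable. In particular, the bids and coins to which false buyers commit are independent of the real ones.

**Envelopes.** A broadcast message may include a string addressed to participant $j$, together with a set $I$. Only $j$ can read the string, and only if his committed bid lies in $I$. Nobody else learns whether it does. This is conditional oblivious transfer. With $I=\mathbb R^+$ it is ordinary encryption.

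**Proofs.** Each message after round 1 carries a zero-knowledge proof that it was computed as prescribed from the committed bid and coins [13]. Any other message counts as silence.

A safe deviation therefore consists of choosing the false buyers, their bids and their coins, and then deciding adaptively when each drops out.

To *share a string with slack $s$*, where $1\le s\le m$, is to send encrypted Shamir shares of it to all $m$ participants, with threshold $m-\lceil s\rceil+1$. A set of shares determines the string if fewer than $s$ are missing, and is independent of it otherwise.

**Parameters.** Fix $T\ge5$ and set
$$L=T-4,\qquad\eta=(2/3)^{L+1},\qquad k=\lceil2/\eta\rceil,\qquad K=4(2/\alpha^3)^{1/\alpha}.$$
For a power of two $N$, let $\lambda=\ln^2N$ and $s_t=s_t(N)=N^{1-(2/3)^t}$. Note that $s_0=1$. Since $\frac23+\frac49=\frac{10}9$,
$$s_ts_{t+1}/N\le s_{t-1}N^{-\eta/9}\qquad(1\le t\le L).\tag{1}$$
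Choose a power of two $N_0=N_0(\alpha,T)$ so large that every $N\ge N_0$ satisfies
$$2K\lambda\le N^\eta,\qquad 2s_t\le s_{t+1}\ \ (t\le L),\qquad4(L+1)k\le\lambda,\qquad Le^{-\lambda/16}\le\frac1{8K^2N},\tag{2}$$
and that, summing over powers of two $N\ge N_0$,
$$\sum_N8KL^2\lambda N^{-\eta/9}\le\frac12,\qquad\sum_N\frac{8KL\lambda^k}{N}\le\frac12.\tag{3}$$
The collateral is $f=c\,m^{\max\{0,(2/3)^L-\alpha\}}$, where $c=16K^2N_0$.

A *track* is a power of two $N$ with $N_0\le N\le m$. It represents a guess at the number of real buyers. Every track satisfies
$$fs_{L+1}\ge fs_L\ge cN^{1-\alpha}.\tag{4}$$

**Windows.** For $1\le t\le L$, window $t$ of track $N$ is
$$I_t(N)=\Big\{b:\ \frac1{Ks_{t+1}}-\frac\lambda N<S(b)\le\frac1{Ks_{t+1}}\Big\}.$$
By (2), it has probability $\lambda/N$ and lies in $[V(Ks_{t+1}),V(2Ks_{t+1}))$. The windows of a track are disjoint, increase with $t$, and lie below $V(N)$.

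**Committees.** For $1\le t\le L+1$, a *committee at $(N,t)$* consists of a *sender* and, for each $\ell<t$, a list of $tk$ *witnesses* assigned to window $\ell$. Its members are distinct participants, and every such choice is a committee.

A witness *qualifies* if his bid lies in his assigned window. The sender qualifies if his bid lies in $I_t(N)$, or if $t=L+1$. A committee is *live* if all its members qualify.

**Definition 3.1 (ERA).** All pads and payloads below are bit strings of a common length.

*Commitment phase (round 1).*
- Each participant commits to his bid and, separately, to his coins. He deposits $f$ before round 2.

*Pad phase (round 2).*
- In each committee, each member sends every other member a fresh uniform pad, in an envelope that the recipient can read only if he qualifies.

*Escrow phase (stages $t=1,\dots,L+1$, in rounds $3,\dots,T-1$).*
- For $t\le L$, a participant's *payload* is the opening of his bid.
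- His *record* consists of that opening and all shares he received in stages $1,\dots,L$. In stage $L+1$ he commits to his record, and his payload is the opening of this commitment.
- In a committee at $(N,t)$, the *contribution* of a qualifying member is the XOR of all pads he sent and received in that committee. A qualifying sender also XORs in his payload. The contribution of a member who does not qualify is a fresh uniform string.
- For each track $N$ and each committee at $(N,t)$ whose members all spoke in the previous round, each member shares his contribution with slack $s_t(N)$. The committee is *complete* if all its members speak in stage $t$.

*Revelation phase (round $T$).*
- Each participant publishes his record and the shares he received in stage $L+1$.

*Resolution.* To *open* a complete committee is to reconstruct its contributions and find that their XOR opens the sender's commitment.
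- Open all possible committees of stage $L+1$ from the published shares. This may recover further records.
- Open all possible committees of earlier stages from the known records.
- Let $C$ be the set of participants whose bids are now known. Run the second-price auction with reserve on $C$, breaking ties lexicographically.
- Burn the collateral of every dropout.

For fixed $T$, the number of committees is polynomial in $m$.

**Theorem 3.2.** *ERA is dropout-tolerant, strategyproof and optimal.*

*Proof.* Everyone who finishes is counted, and only committed bids are counted. This gives dropout tolerance. If the others follow the protocol, a buyer can only lose, or win at the maximum of the reserve and the other bids, and he may also forfeit collateral. Bidding truthfully and finishing is therefore a best response. Optimality follows from Theorem 2.3. ∎

**Lemma 3.3.** *In a live committee, the XOR of the contributions is the sender's payload. In any other committee, the contributions of real members are independent and uniform, even given all pads that false members know.*

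*Proof.* In a live committee each pad appears twice. Otherwise, fix a member $j$ who does not qualify. The contribution of each qualifying real member includes the pad he sent to $j$, which nobody else knows. Every other real member contributes a fresh string. ∎

In particular, a committee with a real member can be opened only if it is live. Let $C^*$ be the set that would be counted if nobody dropped out in round $T$.

**Observation 3.4.** *(a) A complete live committee at $(N,t)$ is opened if fewer than $s_t(N)$ participants drop out in total. (b) We have $C\subseteq C^*$, with equality if the records of all who spoke in stage $L+1$ become known.*

*Proof.* In (a), fewer than $s_t(N)$ shares of each contribution are missing. For (b), only participants who spoke in stage $L+1$ can have known records, and $C$ is an increasing function of the set of known records. ∎

## 4 ERA is Credible for $\alpha$-Strongly Regular Distributions

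Fix $n$ and a safe deviation, and condition on the auctioneer's choices in round 1. Then $m$, the false bids and the false coins are constants, and the real values are still i.i.d. We ignore ties involving a real value, which have probability zero. Note that $R\le X$ always. Put $h=V(2K^2n)$.

We first show that withdrawing a bid in the last round rarely pays.

**Lemma 4.1.** *There is an event $\mathcal F$, determined by the real values, with $\Pr[\mathcal F\mid X=x]\le\min\{1/K,1/x\}$ and the following property. Suppose $\mathcal F$ does not occur, $X\le h$ and $C\ne C^*$. Then $R\le-df/2$, where $d$ is the number of dropouts before round $T$.*

*Proof.* For a value $x$ with $f<x\le h$, let $N$ be the largest power of two with $2K^2N\le1/S(x)$. Then $N\le n$, and Lemma 2.4(2) gives $x\le8K^2N^{1-\alpha}$. Since $x>c$, we have $N\ge N_0$, so $N$ is a track. Its windows lie below $x$, and $fs_{L+1}(N)\ge2x$ by (4).

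Let $\mathcal F$ be the event that $f<X\le h$ and some window of the track associated with $X$ contains fewer than $(L+1)k$ real bids. Given $X=x$, the other $n-1\ge N/2$ values are independent, and each lies in a given window with probability at least $\lambda/N$. By the Chernoff bound and (2),
$$\Pr[\mathcal F\mid X=x]\le Le^{-\lambda/16}\le\frac1{8K^2N}\le\min\{1/K,1/x\}.$$

Now assume the hypotheses, and let $d'$ be the total number of dropouts. Since $C\ne C^*$, we have $d'\ge d+1$. If $X\le f$, then $R\le X-d'f\le-df$.

Otherwise, everyone who spoke in stage $L+1$ is the sender of a complete live committee at $(N,L+1)$ with real witnesses, or is real and publishes his own record. By Observation 3.4, $C\ne C^*$ forces $d'\ge s_{L+1}(N)$. Hence $d'f\ge\max\{2X,df\}\ge X+df/2$, and $R\le-df/2$. ∎

Next we bound what the auctioneer learns before round $T$. Call the pair $(N,t)$, and every committee at it, *exposed* if $s_t(N)>n$. A *leak* occurs when a real buyer shares a contribution to an exposed live committee.

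The *quiet run* is the execution of the deviation through stage $L+1$ in which all real contributions are replaced by fresh uniform strings. It is independent of the real values.

The true run can be coupled to agree with the quiet run in all stages before the first leak. Indeed, the pads that the auctioneer receives are uniform. She misses $n$ shares of each real contribution, so committees that are not exposed tell her nothing. By Lemma 3.3, exposed committees that are not live show her only uniform strings. Distinct committees use independent coins.

From now on we also condition on the quiet run, and call its dropout times the *plan*. Let $d$ be the number of dropouts in the plan. Say that $(N,t)$ is *backed* if $t=0$, or if in the plan some complete live committee at $(N,t)$ has only false members. Let
$$\mathcal A=\{(N,t):\ (N,t)\text{ is exposed and }(N,t-1)\text{ is backed}\}.$$
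Define the following events, which depend only on the real values.

- $\mathcal Z$: for some track with $s_{L+1}(N)>n$, some window contains at least $k$ real bids.
- $\mathcal E_{N,t}$: some real bid lies in $I_1(N)\cup\dots\cup I_t(N)$.
- $\mathcal E$: the union of $\mathcal Z$ and all $\mathcal E_{N,t}$ with $(N,t)\in\mathcal A$ and $t\le L$.

**Lemma 4.2.** *Outside $\mathcal E$, there is no leak in stages $1,\dots,L$. If $\mathcal A$ contains no pair $(N,L+1)$, then outside $\mathcal E$ there is no leak at all.*

*Proof.* Suppose $\mathcal Z$ does not occur, and the first leak comes from a committee at $(N,t)$. For each $\ell<t$, more than $(t-1)k$ of its $tk$ witnesses for window $\ell$ are false. All of them spoke in the previous round, up to which the true run follows the plan.

If $t\ge2$, take one false witness for window $t-1$ as a sender, and $(t-1)k$ false witnesses for each lower window. They form a complete live committee at $(N,t-1)$. So $(N,t)\in\mathcal A$, and this also holds when $t=1$. If $t\le L$, a real member of the leaking committee has a bid in one of the first $t$ windows, so $\mathcal E_{N,t}$ occurs. ∎

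**Lemma 4.3.** *Let $s^*$ be the maximum of $1$ and all $s_{t-1}(N)$ with $(N,t)\in\mathcal A$. Then*
$$\Pr[\mathcal E]\le1/K,\qquad\Pr[\mathcal Z\mid X=x]\le1/K\ \text{ for }x>f,\qquad\mathbb E[X;\mathcal E]\le s^*.$$

*Proof.* Only tracks with $s_{L+1}(N)>n$ are involved, and these have $n/N<N^{-\eta}$. By (3), the probability that any of their windows contains a real bid is at most $\sum_NL\lambda N^{-\eta}\le1/(2K)$. This gives the first bound.

Since $k\ge2$, the event $\mathcal Z$ requires such a bid from a buyer other than the highest. Given $X=x>f$, the other values are conditioned to lie below $x$. As $S(x)\le1/2$, this at most doubles the probability of each window, which gives the second bound.

For the third, suppose $n\le s_{t+1}(N)$. Condition on specified real buyers lying in a specified window $\ell\le t$. By Lemma 2.4, the conditional expectation of $X$ is at most
$$V(2Ks_{t+1})+\mathbb E[X]\le4Ks_{t+1}+4n/\alpha\le8Ks_{t+1}.$$
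Union bounds, together with $k\eta\ge2$ and (1), now give
$$\mathbb E[X;\mathcal Z]\le\sum_NL(\lambda N^{-\eta})^k\cdot8KN\le\frac12,$$
$$\mathbb E[X;\mathcal E_{N,t}]\le\frac{nL\lambda}N\cdot8Ks_{t+1}\le8KL\lambda\frac{s_ts_{t+1}}N\le8KL\lambda N^{-\eta/9}s^*$$
for $(N,t)\in\mathcal A$ with $t\le L$. By (3), the last terms sum to at most $s^*/2$. ∎

Call the plan *heavy* if at least one of the following holds:

1. $\mathcal A$ contains a pair $(N,L+1)$.
2. $\mathcal A$ contains a pair $(N,t)$ with $t\ge2$ and $d<s_{t-1}(N)$.
3. $d=0$ and some false bid is at least $V(Kn)$.

A heavy plan leaves in place a false bid that is likely to win.

**Lemma 4.4.** *If the plan is heavy, then $\mathbb E[R]\le\mathrm{Rev}(D^n)$.*

*Proof.* We claim that $R\le0$ when $X<V(Kn)$ and neither $\mathcal E$ nor $\mathcal F$ occurs. Observe that if $(N,t)\in\mathcal A$ and $t\ge2$, the committee backing $(N,t-1)$ has a false sender whose bid is at least $V(Ks_t)\ge V(Kn)$.

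In case 1, the true run follows the plan through stage $L$, by Lemma 4.2. The sender backing $(N,L)$ is counted unless at least $s_L(N)$ participants drop out. If he is counted, no real buyer wins. Otherwise, by (4), the auctioneer forfeits at least $cN^{1-\alpha}\ge cn^{1-\alpha}\ge V(Kn)>X$.

If case 1 does not hold, the true run follows the whole plan. In cases 2 and 3, $C^*$ then contains a false bid of at least $V(Kn)$. Either $C=C^*$ and no real buyer wins, or Lemma 4.1 applies. This proves the claim.

The excluded event has probability at most $3/K$, and on it $R\le X$. Lemma 2.4(4) gives
$$\mathbb E[R]\le2\alpha^{-3}(3/K)^\alpha\,\mathrm{Rev}(D^n)\le\mathrm{Rev}(D^n).\qquad∎$$

**Lemma 4.5.** *If the plan is not heavy and $d=0$, then $\mathbb E[R]\le\mathrm{Rev}(D^n)$.*

*Proof.* Let $B\le V(Kn)$ be the maximum of $1$ and the false bids. When $X>B$, the revenue is at most that of the second-price auction with reserve $B$. When $X<B$, a sale to a real buyer requires a dropout, so $R\le(X-f)^+$. If, in addition, neither $\mathcal E$ nor $\mathcal F$ occurs, then $C^*$ contains everyone, and Lemma 4.1 gives $R\le0$.

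Every pair in $\mathcal A$ has $t=1$, and its window lies above $V(Kn)$. So when $X<B$, the event $\mathcal E$ coincides with $\mathcal Z$. Hence $\Pr[\mathcal E\cup\mathcal F\mid X=x]\le2/K\le\alpha$ for $f<x<B$. Using $\alpha(x-1)\le\varphi(x)$, we obtain
$$\mathbb E[R]\le\mathbb E[\varphi(X);X>B]+\mathbb E[\alpha(X-1);1<X<B]\le\mathrm{Rev}(D^n).\qquad∎$$

In the remaining case, the planned dropouts cost more than any leak is worth. Some care is needed, because whether an early dropout is counted can depend on the real bids.

**Lemma 4.6.** *If the plan is not heavy and $d\ge1$, then $\mathbb E[R]\le\mathrm{Rev}(D^n)$.*

*Proof.* Consider the committees at pairs $(N,t)$ with $t\le L$ and $s_t(N)>d$ that are complete in the plan and have a false sender. For a real buyer $i$, let $B_i$ be the maximum of:

- the reserve $1$ and the bids of false buyers who do not drop out in the plan;
- the senders' bids in those committees that have only false members and whose contributions XOR to a valid opening;
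- the senders' bids in those committees that are live, are not exposed, and do not contain $i$.

Only the last group depends on the real values, and it does not depend on $v_i$. Put $\beta_i=\max\{B_i,\max_{j\ne i}v_j\}$, with $j$ ranging over real buyers, and
$$\Psi=\sum_i\beta_i\mathbf 1[v_i>\beta_i]+\sum_iv_i\mathbf 1[v_i>h,\ B_i>h].$$

*Step 1: outside $\mathcal E\cup\mathcal F$, we have $R\le\Psi-df/2$.* There is no leak, so the true run follows the plan. If no real buyer wins, then $R\le-df$. Suppose real buyer $i$ wins, so that $v_i=X$.

The false bids in $C^*$ are those listed in the definition of $B_i$, together with the senders' bids of some live committees in which $i$ is a witness. The latter lie in a higher window than $v_i$, so they are not in $C$. Hence, if $v_i>B_i$, buyer $i$ pays at most $\beta_i$, and the first sum covers his payment.

If $v_i<B_i$, then $C\ne C^*$. Either $v_i>h$ and the second sum covers his payment, or Lemma 4.1 applies.

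*Step 2: $\mathbb E[\Psi]\le\mathrm{Rev}(D^n)$.* Let $u=V(2Kn)$. In a committee that is not exposed, every witness window lies below $u$. So $B_i$ cannot decrease if we redraw each value above $u$ from $D$ conditioned on $v\le u$. Let $G_i$ be the event that all real values other than $v_i$ are at most $u$. Then $\Pr[G_i]\ge1-1/(2K)\ge3/4$, and the redrawing shows that
$$\Pr[B_i>h,\ G_i]\ge\tfrac34\Pr[B_i>h].$$

Lemma 2.4(2) gives $hS(h)\le2K^{-\alpha}uS(u)\le\alpha^3uS(u)$. By Theorem 2.3,
$$\begin{aligned}\mathrm{Rev}(D^n)-\mathbb E\Big[\sum_i\beta_i\mathbf 1[v_i>\beta_i]\Big]&=\sum_i\mathbb E\big[\varphi(v_i);\ v_i=X,\ 1<v_i\le B_i\big]\\&\ge\sum_i\Pr[B_i>h,\ G_i]\,\big(uS(u)-hS(h)\big)\\&\ge\frac34\cdot\frac78\,uS(u)\sum_i\Pr[B_i>h].\end{aligned}$$
By Lemma 2.4(3), $\mathbb E[v;v>h]\le(2/\alpha)hS(h)\le\frac12uS(u)$. So the second sum in $\Psi$ has expectation at most $\frac12uS(u)\sum_i\Pr[B_i>h]$. This proves Step 2.

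Since the plan is not heavy and $d\ge1$, we have $s^*\le d$. Lemmas 4.1 and 4.3 give $\mathbb E[X;\mathcal E\cup\mathcal F]\le d+1$ and $\Pr[\mathcal E\cup\mathcal F]\le1/2$. As $f\ge8$,
$$\mathbb E[R]\le\mathbb E[\Psi]-df/4+d+1\le\mathrm{Rev}(D^n).\qquad∎$$

**Theorem 4.7.** *Let $0<\alpha\le1/2$ and $T\ge5$, and assume the ideal primitives of Section 3. There is a constant $c(\alpha,T)$ such that, for i.i.d. values from any $\alpha$-strongly regular $D$, ERA with $T$ rounds and collateral*
$$c(\alpha,T)\,r(D)\,m^{\max\{0,\,(2/3)^{T-4}-\alpha\}}$$
*is credible, strategyproof, optimal and dropout-tolerant.*

*Proof.* Lemmas 4.4–4.6 cover every plan. Averaging over the plan and the choices in round 1 gives credibility. Theorem 3.2 gives the rest. ∎

## 5 Logarithmically Many Rounds are Necessary

Let $D_\alpha$ be the Pareto distribution with $S(v)=v^{-1/(1-\alpha)}$ for $v\ge1$. It has $\varphi(v)=\alpha v$, so it is $\alpha$-strongly regular with reserve $1$. Fix a credible, dropout-tolerant $T$-round auction for $D_\alpha$ with $m$ participants, and put $\mu=m^{1-\alpha}$.

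Given all bids and coins, let $O(t,W)$ be the outcome when the members of $W$ speak only in the first $t$ rounds. There are finitely many pairs $(t,W)$, so almost surely Definition 2.1 holds for all of them at once.

**Observation 5.1.** *Let $H$ be the set of real buyers, and suppose everyone follows the protocol before round $t$. In round $t$, the auctioneer can compute $O(t,W)$ for any $W\supseteq H$. She can then bring about $O(t-1,W')$ for any set $W'$ of false buyers.*

*Proof.* She has seen the real messages of round $t$. All remaining messages in the first execution come from false buyers, so she can simulate it privately. For the second, she silences $W'$. ∎

For a function $w$ from bids to $[0,1]$, consider the following experiment. Draw all $m$ bids i.i.d. from $D_\alpha$, and put each participant $j$ in $W$ independently with probability $w(v_j)$. Say that round $t$ is *$M$-binding* if, for some $w$ with values in $[1/M,1-1/M]$, the winner of $O(t,W)$ belongs to $W$ with probability at least $1/M$.

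**Lemma 5.2.** *Suppose $M\ge200$, $M^{16}\le m$ and $f\le Mm^{-\alpha}$. If round $t\ge1$ is $M$-binding, then round $t-1$ is $M^{16}$-binding.*

*Proof.* Suppose that round $t$ is $M$-binding with function $w$, and that round $t-1$ is not $M^{16}$-binding. We construct a profitable deviation.

*The deviation.* Give each participant $j$ an independent bid $v_j\sim D_\alpha$ and an independent uniform label $u_j\in[0,1]$. Let
$$H=\{j:u_j\le M^{-4}\},\qquad W=\{j:u_j\le w(v_j)\}\supseteq H.$$
The real buyers are the members of $H$. This set is independent of the bids, and given $H$ the auctioneer can draw the other bids and labels herself.

Set $y=(m/M^2)^{1-\alpha}$ and $z=(m/M^5)^{1-\alpha}$. Then $mS(y)=M^2$, $mS(z)=M^5$ and $y\ge4$. For $x\in\{y,z\}$, let
$$W_x=\{j\notin H:\ v_j>x\ \text{ or }\ u_j>1-M^{-9}\}.$$
In round $t$ the auctioneer computes $O(t,W)$. If its winner is real, she *receives a signal* and silences $W_y$. Otherwise she silences $W_z$.

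Let $Y$ be the revenue of the honest auction among $H$. Credibility, averaged over $H$, gives $\mathbb E[R-Y]\le0$. We show that this expectation is positive.

*Bad events.* Let $\mathcal B$ be the union of the following events.

1. For some $x\in\{y,z\}$, the winner of $O(t-1,W_x)$ belongs to $W_x$.
2. Nobody outside $W$ bids above $y$.
3. Nobody in $H$ bids above $z$.
4. Nobody outside $W_y$ has a bid in $(y/2,y]$.
5. More than $32M^2$ bids exceed $y/4$.

Given the bids, participants belong to $W_x$ independently, each with probability $1-M^{-4}$ or $M^{-9}$. Since round $t-1$ is not $M^{16}$-binding, event 1 has probability at most $2M^{-16}$.

Each of events 2–4 says that a binomial variable with mean at least $M$ is zero. For event 4 this uses $S(y/2)\ge2S(y)$. The count in event 5 has mean at most $16M^2$, so the Chernoff bound applies. Each of these four events thus has probability at most $e^{-M}$, and
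$$\Pr[\mathcal B]\le2M^{-16}+4e^{-M}\le4M^{-16}.$$

*Payments outside $\mathcal B$.* Without a signal, some real bid exceeds $z$ and no remaining false bid does. No dropout wins. So the highest real buyer wins and pays at least $Y$.

With a signal, a real buyer wins in $O(t,W)$ against a bid above $y$, so his own bid exceeds $y$. No remaining false bid exceeds $y$, and some remaining bid lies in $(y/2,y]$. So the highest real buyer wins and pays at least $\max\{Y,y/2\}$.

Since $W_y\subseteq W_z$, we obtain
$$\mathbb E[R-Y]\ \ge\ \frac y4\Pr[\text{signal},\ Y\le y/4,\ \text{not }\mathcal B]-\mathbb E[Y;\mathcal B]-f\,\mathbb E|W_z|.\tag{5}$$

*The gain.* With probability at least $1/M-e^{-M}\ge1/(2M)$, the winner $j$ of $O(t,W)$ belongs to $W$ and event 5 does not occur. Condition on bids, coins and a set $W$ for which this holds.

The members of $W$ now belong to $H$ independently, with probabilities in $[M^{-4},M^{-3}]$. So with probability at least $M^{-4}(1-32/M)\ge M^{-4}/2$, participant $j$ is real and no other real bid exceeds $y/4$. In that case there is a signal and $Y\le y/4$.

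The probability in (5) is therefore at least $M^{-5}/4-4M^{-16}\ge M^{-5}/8$. Since $y\ge\mu M^{-2}$, the first term is at least $\mu M^{-7}/32$.

*The losses.* For $a\ge1$, the event $Y>a\mu$ requires two bids above $a\mu$. Its probability is at most $(mS(a\mu))^2\le a^{-2}$. Hence
$$\mathbb E[Y;\mathcal B]\le\int_0^{\Pr[\mathcal B]}\mu q^{-1/2}\,dq\le4\mu M^{-8}.$$
Also $\mathbb E|W_z|\le M^5+mM^{-9}\le2mM^{-9}$, so $f\,\mathbb E|W_z|\le2\mu M^{-8}$.

Altogether, $\mathbb E[R-Y]\ge\mu M^{-7}(1/32-6/M)>0$, a contradiction. ∎

**Theorem 5.3.** *Let $0<\alpha\le1/2$ and $m\ge200^{16^T}$. In the model of Section 2, every credible, dropout-tolerant $T$-round auction for $D_\alpha$ with $m$ participants has $f>m^{16^{-T}-\alpha}$.*

*Proof.* Let $M=m^{16^{-T}}\ge200$, and suppose $f\le Mm^{-\alpha}$. In $O(T,W)$ nobody is silent, so the highest bidder wins. Taking $w\equiv1/2$ shows that round $T$ is $M$-binding.

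Apply Lemma 5.2 successively with $M,M^{16},\dots,M^{16^{T-1}}$. Its hypotheses hold each time, because $M^{16^T}=m$. We conclude that round $0$ is $m$-binding. So a participant who never speaks wins with positive probability, contrary to Definition 2.1. ∎

## 6 Two-Round Auctions

With two rounds, as in [6], a direct argument gives a stronger bound.

**Theorem 6.1.** *Let $0<\alpha\le1/2$ and $m\ge2$. In the model of Section 2, every credible, dropout-tolerant two-round auction for $D_\alpha$ with $m$ participants has $f\ge m^{1-\alpha}/25$.*

*Proof.* We first claim that, with i.i.d. bids, participant $m$ almost surely does not win in $O(1,\{m\})$. Let him be the only real buyer. The auctioneer draws $m-1$ false bids from $D_\alpha$ and computes $O(1,\{m\})$ in round 1.

If he wins there, she lets all false buyers follow the protocol and collects the highest false bid, which almost surely exceeds $1$. Otherwise no false buyer joins, and she collects $1$. She forfeits nothing, and the optimal revenue from one buyer is $1$. Credibility therefore proves the claim.

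Now let participant $m$ be the only false buyer, with a bid drawn from $D_\alpha$ conditioned on $[2\mu,3\mu]$. The claim survives this conditioning. In round 2 the auctioneer computes the outcome, and drops out if her bid would win.

She always collects at least the honest revenue $Y$. She collects at least $Y+\mu$ when one real bid exceeds $3\mu$ and the others are at most $\mu$. This has probability
$$3^{-1/(1-\alpha)}(1-1/m)^{m-1}\ge\frac1{9e}>\frac1{25}.$$
She forfeits at most $f$, so credibility requires $f\ge\mu/25$. ∎

## 7 Conclusion

For dropout-tolerant auctions, the growth of collateral in [6] is tied to the number of rounds. Some polynomial growth is unavoidable with two rounds. With ideal primitives it disappears after $\Theta(\log(1/\alpha))$ rounds, and no fixed number of rounds removes it for every $\alpha$.

ERA is not a practical protocol. Its constant $c(\alpha,T)$ is very large, its messages have size a high power of $m$, and we have not given a reduction to computational assumptions. It would be useful to achieve the same trade-off with short messages. The exact rate of decay of the exponent, between $16^{-T}$ and $(2/3)^T$, also remains open.

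## A Mathematical Background

The estimates in Lemma 2.4 are variants of standard ones [8, 11].

*Proof of Lemma 2.4.* Let $g(v)=(1-\alpha)v+\alpha$. The hazard rate of $D$ is $1/(v-\varphi(v))$. By strong regularity, it is at most $1/g(v)$ for $v<1$ and at least $1/g(v)$ for $v>1$ in the support.

(1) We have $-\ln S(1)\le\int_0^1dv/g(v)=\ln(1/\alpha)/(1-\alpha)$, so $S(1)\ge\alpha^2$. The claim follows because $S(V(x))=\min\{1/x,S(1)\}$.

(2) We may assume $V(y)>1$, so that $S(V(y))=1/y$. Integrating the hazard rate from $V(x)$ to $V(y)$ gives
$$\frac{g(V(y))}{g(V(x))}\le\left(\frac{S(V(x))}{S(V(y))}\right)^{1-\alpha}\le(y/x)^{1-\alpha}.$$
Now use $v/2\le g(v)\le v$ for $v\ge1$. The special case follows from $V(1)=1$.

(3) By (2),
$$\mathbb E[v;v>V(x)]\le\int_0^{1/x}V(1/q)\,dq\le2V(x)\int_0^{1/x}(qx)^{\alpha-1}\,dq=\frac{2V(x)}{\alpha x}.$$

(4) A union bound gives $\Pr[X>V(n/q)]\le q$ for $0<q\le1$. Hence, by (2),
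$$\mathbb E[X;A]\le\int_0^{\Pr[A]}V(n/q)\,dq\le\frac2\alpha V(n)\Pr[A]^\alpha.$$
Finally, the posted price $V(n)$ sells with probability at least $\min\{1-1/e,S(1)\}\ge\alpha^2$. ∎
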